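\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,tmargin=1.4in,bmargin=1.4in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rema}[theo]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathbf{i}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\title{A short convergence proof for the criss-cross algorithms\\
for the spectral value set abscissa and radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that, in exact arithmetic, the
root-finding criss-cross algorithms of Benner and Mitchell converge to the
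$\eps$-spectral value set abscissa and, with probability one, to the
$\eps$-spectral value set radius. As in their work, $E$ is invertible and
$\eps\|D\|_2<1$. Eigenvalues that are not poles of the transfer function may be
kept or discarded. One argument handles both algorithms, using the maximum
modulus principle and the fact that two coprime polynomials in two variables
have finitely many common zeros. It needs no eigenvalue paths, no
classification of singular pencils, and no simplicity assumption on singular
values.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A,E\in\C^{n\times n}$, $B\in\C^{n\times m}$, $C\in\C^{p\times n}$, and
$D\in\C^{p\times m}$, with $E$ invertible, define the linear system
\[
  E\dot x = Ax+Bu, \qquad y = Cx+Du .
\]
Closing the loop by $u=\Delta y$ gives $E\dot x=M(\Delta)x$, where
\[
  M(\Delta) := A+B\Delta(I-D\Delta)^{-1}C .
\]
As $\Delta$ ranges over the matrices of norm at most $\eps$, the eigenvalues of
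$(M(\Delta),E)$ sweep out the \emph{$\eps$-spectral value set} \cite{HinP05},
which is the $\eps$-pseudospectrum \cite{TreE05} when $B=C=E=I$ and $D=0$. The
largest real part in this set, its \emph{abscissa}, measures robust stability.
The largest modulus, its \emph{radius}, does the same in discrete time.

Building on the level-set test of Byers \cite{Bye88}, Burke, Lewis, and Overton
\cite{BurLO03} computed the pseudospectral abscissa by a criss-cross iteration:
find the cross sections of the set along a vertical line, move right from their
midpoints, and repeat. Mengi and Overton \cite{MenO05} treated the radius using
circles and rays. Both papers prove global convergence for methods in which
each outward search finds the farthest boundary point on its line. Benner and
Mitchell \cite{BenM19} extended the methods to spectral value sets and replaced
these searches by cheaper root finding, which may stop at a nearer boundary
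point. They also introduced random directions for use when a circular search
returns nothing. See \cite{NofP26} for a recent survey of related methods.

The convergence theorem for these algorithms is \cite[Theorem~7.1]{BenM19}. Its
proof follows a path of perturbed eigenvalues to an optimal point (Lemma~2.6
there), excludes singular pencils by two further results (Theorems~5.2 and~6.2,
which require a simple largest singular value), and then appeals to continuity
of the length of the longest cross section.

In this note, we keep the plan of \cite{BurLO03,MenO05,BenM19}, which is to
derive a contradiction from a suboptimal limit, but dispense with all three
ingredients. First, the maximum modulus principle supplies a small rectangle
inside the set at the limiting level. No late search direction can pass through
this rectangle. Second, random directions would pass through it eventually, so
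failed circular searches occur only finitely often, whatever their cause.
Third, the cross section through the rectangle must stay long, because its
midpoint avoids the rectangle. This forces a projection of part of an algebraic
curve to have infinitely many gaps, which is impossible. The last step also
covers a configuration that the continuity argument of \cite{BenM19} passes
over; see Remark~\ref{rem:notch}.

We fix notation in \S\ref{sec:svs} and state the algorithms in
\S\ref{sec:algs}. The proof is in \S\ref{sec:conv}, and \S\ref{sec:end} closes
the note. Two classical determinant computations are included in
Appendix~\ref{apdx}, so that no result of \cite{BenM19} is assumed.

\section{Spectral value sets in two coordinate systems}
\label{sec:svs}

Throughout, $E$ is invertible, $\eps>0$, $\eps\|D\|_2<1$, and
$\gamma:=\eps^{-1}$. The spectrum of a pencil is denoted by
$\sigma(\cdot,\cdot)$. We regard the \emph{transfer function}
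\[
  G(\lambda):=C(\lambda E-A)^{-1}B+D
\]
as a rational function, filling in its removable singularities and setting
$\|G\|_2=\infty$ at its poles. Then $\|G\|_2:\C\to[0,\infty]$ is continuous,
and
\begin{equation}
\label{eq:infty}
  \lim_{|\lambda|\to\infty}\|G(\lambda)\|_2=\|D\|_2<\gamma .
\end{equation}
The following description of the $\eps$-spectral value set is standard
\cite[\S5.2]{HinP05}; see Appendix~\ref{apdx}.

\begin{lemm}
\label{lem:svs}
$\displaystyle\bigcup_{\|\Delta\|_2\le\eps}\sigma(M(\Delta),E)
 =\sigma(A,E)\cup\{\lambda:\|G(\lambda)\|_2\ge\gamma\}$.
\end{lemm}

In \cite[\S2.1]{BenM19}, the user may discard eigenvalues that only reflect
redundancy in the realization. We express this option as follows.

\begin{defi}
\label{def:sigma}
Fix a nonempty set $\Lambda\subseteq\sigma(A,E)$ of \emph{retained eigenvalues}
that contains every pole of $G$, and define the compact set
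$\Sigma:=\Lambda\cup\{\lambda:\|G(\lambda)\|_2\ge\gamma\}$.
\end{defi}

If all eigenvalues are retained, $\Sigma$ is the $\eps$-spectral value set of
the given system. If only the poles are, it is that of a minimal realization.
Poles cannot safely be discarded: for small $\eps$, each lies in a component of
its own, which the searches need never meet.

To treat both problems at once, put
\[
\begin{array}{lll}
  \lambda(x,y):=x+\iu y, & \phi(\lambda):=\Re\lambda & \text{in the abscissa case},\\[2pt]
  \lambda(x,y):=xe^{\iu y}, & \phi(\lambda):=|\lambda| & \text{in the radius case}.
\end{array}
\]
We call $x$ the \emph{level} and $y$ the \emph{direction}, and write
\[
  g(x,y):=\|G(\lambda(x,y))\|_2,\qquad
  \eta_\Lambda:=\max_{\Lambda}\phi,\qquad
  \eta_\star:=\max_{\Sigma}\phi .
\]
Thus $\eta_\star$ is the abscissa or radius to be computed.

\section{The abscissa and radius algorithms}
\label{sec:algs}

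\subsection{Vertical and circular searches}

Let $R:=D^*D-\gamma^2I$ and $S:=DD^*-\gamma^2I$, and abbreviate
$F:=A-BR^{-1}D^*C$, $U:=\gamma BR^{-1}B^*$, and $V:=\gamma C^*S^{-1}C$. At
level $x$, the vertical and circular searches of \cite{BenM19} compute,
respectively, the eigenvalues $\mu=\iu y$ and $\mu=e^{\iu y}$, with $y\in\R$,
of the pencils
\[
  \begin{bmatrix}F-xE&-U\\ V&-(F-xE)^*\end{bmatrix}
  -\mu\begin{bmatrix}E&0\\0&E^*\end{bmatrix}
  \quad\text{and}\quad
  \begin{bmatrix}F&-U\\0&xE^*\end{bmatrix}
  -\mu\begin{bmatrix}xE&0\\-V&F^*\end{bmatrix}.
\]
Divide the second block row by $-1$ or by $-e^{\iu y}$, respectively, and swap
the block columns. In both cases the result is the Hermitian matrix
\[
  K(\lambda):=\begin{bmatrix}-U&F-\lambda E\\(F-\lambda E)^*&-V\end{bmatrix},
  \qquad \lambda=\lambda(x,y).
\]
So both searches find the real zeros $y$ of $P(x,y):=\det K(\lambda(x,y))$,
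which is a real polynomial in $\Re\lambda$ and $\Im\lambda$. Its link with
singular values goes back to \cite{Bye88} and is also proved in
Appendix~\ref{apdx}.

\begin{lemm}
\label{lem:det}
There is a constant $c\neq0$ such that, away from the poles of $G$,
\[
  \det K(\lambda)=c\,|\det(\lambda E-A)|^2
  \det\bigl(\gamma^2I-G(\lambda)^*G(\lambda)\bigr).
\]
In particular, $g(x,y)=\gamma$ implies $P(x,y)=0$.
\end{lemm}

If $P(x,\cdot)\not\equiv0$, its real zeros form a closed discrete set, and we
call them the \emph{cut points} at level $x$. If $P(x,\cdot)\equiv0$, the
pencil is singular and the search returns no cut points. By \eqref{eq:infty}
and Lemma~\ref{lem:det}, this never happens in the abscissa case. A \emph{cross
section} is a closed interval between consecutive cut points on which
$g(x,\cdot)\ge\gamma$, that is, whose image lies in $\Sigma$. In the radius
case the cut points repeat with period $2\pi$, so the wrap-around arc needs no
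separate treatment.

\subsection{Horizontal and radial searches}

In exact arithmetic, the routine $\texttt{fastSearch}(\eta,\Psi)$ of
\cite{BenM19} works as follows. It sets $x:=\eta$ and visits the finitely many
directions $\psi\in\Psi$ in some order. If $g(x,\psi)>\gamma$, it replaces $x$
by some larger solution of $g(\cdot,\psi)=\gamma$, which exists by
\eqref{eq:infty}. Otherwise it leaves $x$ unchanged. It returns the final value
$\eta^+$ of $x$. We allow any order and any choice of roots.

Every root gives a point of $\Sigma$, so $\eta\le\eta^+\le\eta_\star$ whenever
$\eta\in[\eta_\Lambda,\eta_\star]$. Moreover, the value of $x$ just after the
visit to $\psi$ shows that
\begin{equation}
\label{eq:exit}
  \text{for every $\psi\in\Psi$ there is an $x\in[\eta,\eta^+]$ with
  $g(x,\psi)\le\gamma$.}
\end{equation}

\subsection{The complete algorithms}

\begin{algo}
\label{alg}
Start from any $\eta_0\in[\eta_\Lambda,\eta_\star]$. For $k=0,1,\dots$, while
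$\eta_k<\eta_\star$:
\begin{enumerate}
\item Let $\Psi_k$ be the set of midpoints of the cross sections at level
$\eta_k$, taken modulo $2\pi$ in the radius case.
\item In the radius case, if there is no cross section, let $\Psi_k$ consist
instead of $r\ge1$ new independent angles, uniformly distributed on $[0,2\pi)$.
\item Set $\eta_{k+1}:=\texttt{fastSearch}(\eta_k,\Psi_k)$.
\end{enumerate}
\end{algo}

Algorithms~1 and~2 of \cite{BenM19} are the two cases of this iteration, with
$\eta_0$ obtained by one call of \texttt{fastSearch} from level $\eta_\Lambda$.

\section{Global convergence}
\label{sec:conv}

We need two lemmas. The first adapts the familiar maximum principle argument
showing that each component of a pseudospectrum contains an eigenvalue
\cite{TreE05}.

\begin{lemm}
\label{lem:max}
If $\eta_\Lambda\le x<\eta_\star$, then $g(x,y)>\gamma$ for some $y\in\R$.
\end{lemm}

\begin{proof}
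Otherwise $\|G\|_2\le\gamma$ on $\{\phi=x\}$, and so $G$ has no pole in
$\{\phi\ge x\}$. Take $\lambda_\star\in\Sigma$ with
$\phi(\lambda_\star)=\eta_\star$. As $\lambda_\star\notin\Lambda$, there are
unit vectors $u,v$ such that $h:=u^*Gv$ satisfies
$|h(\lambda_\star)|\ge\gamma$. But $|h|\le\gamma$ on $\{\phi=x\}$, and
$|h|<\gamma$ near infinity. Hence $|h|$ attains a maximum on the connected open
set $\{\phi>x\}$. So $h$ is constant there, of modulus at least $\gamma$,
contradicting \eqref{eq:infty}.
\end{proof}

The second is an elementary planar case of the Tarski--Seidenberg theorem. We
prove it from the fact that two polynomials in $\R[x,y]$ with no common factor
have finitely many common zeros \cite[\S1.6]{Ful69}.

\begin{lemm}
\label{lem:proj}
Let $J=[a,b]$ with $0<b-a<2\pi$. Then
\[
  X_J:=\{x\in\R: P(x,y)=0\text{ for some }y\in J\}
\]
is closed and has finitely many boundary points.
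\end{lemm}

\begin{proof}
In the radius case, use $t=\tan\frac12(y-\frac{a+b}2)$ in place of $y$ and
clear the denominators, which are powers of $1+t^2$. It thus suffices to prove
the claim for an arbitrary $P\in\R[x,y]$ and an arbitrary compact interval $J$.
Compactness makes $X_J$ closed. Factoring $P$ expresses $X_J$ as a finite
union, so we may assume that $P$ is constant or irreducible. If $P$ involves at
most one variable, then $X_J$ is finite or all of $\R$. Otherwise $P$ is
coprime to $(y-a)(y-b)\,\partial_yP$, so the two have finitely many common
zeros. At any other zero $(x,y)\in\R\times J$ of $P$, the function $P(x,\cdot)$
changes sign inside $J$. The sign change persists for nearby $x$, so $x$ is an
interior point of $X_J$.
\end{proof}

\begin{theo}
\label{thm:main}
Let $E$ be invertible, let $\eps>0$ with $\eps\|D\|_2<1$, and let $\Lambda$ be
as in Definition~\ref{def:sigma}. In exact arithmetic, the iterates of
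Algorithm~\ref{alg} reach or converge to $\eta_\star$, always in the abscissa
case and with probability one in the radius case.
\end{theo}

\begin{proof}
Think of the random angles as read in order from one infinite list. With
probability one, the list visits every subinterval of $[0,2\pi)$ with distinct
rational endpoints, and hence every open arc, infinitely often. Fix such a
list; the rest of the proof is deterministic.

The iterates are nondecreasing and at most $\eta_\star$. Suppose that
$\eta_k\to\hat\eta<\eta_\star$. By Lemma~\ref{lem:max} and continuity, there
are $\hat y\in\R$ and $\delta\in(0,1)$ such that
\[
  g>\gamma\quad\text{on}\quad
  [\hat\eta-\delta,\hat\eta]\times[\hat y-\delta,\hat y+\delta].
\]
Once $\eta_k\ge\hat\eta-\delta$, property \eqref{eq:exit} shows that
\begin{equation}
\label{eq:avoid}
  \text{no direction in $\Psi_k$ is within distance $\delta$ of $\hat y$}
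\end{equation}
(modulo $2\pi$ in the radius case). By the choice of the list, random angles
are therefore used only finitely often. From now on, let $k$ be so large that
\eqref{eq:avoid} holds and no random angles are used.

At level $\eta_k$ there are cut points on both sides of $\hat y$. In the radius
case this follows from periodicity, since a cross section was found. In the
abscissa case it follows from $g(\eta_k,\hat y)>\gamma$, \eqref{eq:infty}, and
Lemma~\ref{lem:det}. Let $\Omega_k\ni\hat y$ be a closed interval between
consecutive cut points, with midpoint $\psi_k$. In its interior,
$g(\eta_k,\cdot)$ never equals $\gamma$, and it exceeds $\gamma$ near $\hat y$,
so it exceeds $\gamma$ throughout the interior. Thus $\Omega_k$ is a cross
section and $\psi_k\in\Psi_k$. By \eqref{eq:avoid}, the half-length of
$\Omega_k$ exceeds $\delta$, whence
\begin{equation}
\label{eq:out}
  P(\eta_k,y)\ne0\quad\text{whenever } |y-\psi_k|\le\delta .
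\end{equation}
On the other hand, $g(\eta_k,\psi_k)>\gamma$, so \eqref{eq:exit}, the
intermediate value theorem, and Lemma~\ref{lem:det} give
\begin{equation}
\label{eq:in}
  P(x_k,\psi_k)=0\quad\text{for some } x_k\in(\eta_k,\eta_{k+1}] .
\end{equation}

The $\psi_k$ are bounded, by compactness of $\Sigma$ in the abscissa case and
because $|\psi_k-\hat y|\le\pi$ in the radius case. So some closed interval $J$
of length $\delta$ contains $\psi_k$ for infinitely many $k$. For these $k$, we
have $\eta_k\notin X_J$ by \eqref{eq:out} and $x_k\in X_J$ by \eqref{eq:in}.
The closed set $X_J$ therefore has a boundary point in infinitely many of the
disjoint intervals $(\eta_k,\eta_{k+1}]$, contradicting Lemma~\ref{lem:proj}.
\end{proof}

\begin{rema}
\label{rem:notch}
The proof in \cite{BenM19} ends by taking the midpoint of a limit of cross
sections to be an interior point of $\Sigma$. Continuity alone does not
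guarantee this. For $G(\lambda)=(\lambda^2+1)^{-1}$ and $\eps=5/4$, the
abscissa is $5/8$, and the cut points at level $x$ solve
\[
  y^4-2(1-x^2)y^2+(1+x^2)^2=25/16 .
\]
For $0<x<1/2$ there is one cross section, which tends to
$[-\sqrt{3/2},\sqrt{3/2}\,]$ as $x\uparrow1/2$. The midpoint of this limit is
the boundary point $\lambda=1/2$, at which the interval splits in two. The
example does not contradict the theorem, but one must rule out that the roots
found accumulate at such a point. Lemma~\ref{lem:proj} does so.
\end{rema}

Since $\eta_\star$ is unknown in practice, the implementation in
\cite[\S8]{BenM19} stops at the first iteration that makes no progress. This
rule is also justified by the argument above. Only here, and only for singular
pencils, do we use a simplicity hypothesis of the kind imposed throughout that
paper \cite[Assumption~2.10]{BenM19}.

\begin{coro}
In the setting of Theorem~\ref{thm:main}, let $\eta_k<\eta_\star$. If the
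pencil at level $\eta_k$ is regular, as it always is in the abscissa case, then
$\eta_{k+1}>\eta_k$. If it is singular, the same holds with probability one,
provided that the largest singular value of $G(\lambda)$ is simple whenever it
equals $\gamma$.
\end{coro}

\begin{proof}
By \eqref{eq:exit}, it suffices to find $\psi\in\Psi_k$ with
$g(\eta_k,\psi)>\gamma$. Lemma~\ref{lem:max} gives $\hat y$ with
$g(\eta_k,\hat y)>\gamma$. If there are cut points, the midpoint of a cross
section containing $\hat y$ serves, as above. Otherwise we are in the radius
case and $\Psi_k$ is random. If $P(\eta_k,\cdot)$ has no zeros, every angle
serves. If $P(\eta_k,\cdot)\equiv0$, then $g(\eta_k,\cdot)\ge\gamma$ by
Lemma~\ref{lem:det} and continuity. Simplicity makes $g(\eta_k,\cdot)$ real
analytic near each point of $Z:=\{y:g(\eta_k,y)=\gamma\}$, so the accumulation
points of $Z$ form an open and closed subset of $\R$. This subset omits
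$\hat y$ and is therefore empty. Hence all but finitely many angles in
$[0,2\pi)$ serve.
\end{proof}

\section{Conclusion}
\label{sec:end}

In exact arithmetic, and with all poles retained, convergence of both
criss-cross algorithms (almost sure, for the radius) follows from the maximum
modulus principle and one finiteness property of plane algebraic curves. The
outward searches enter only through \eqref{eq:exit} and the bounds
$\eta\le\eta^+\le\eta_\star$. Their ordering and the choice of roots can
therefore be tuned for speed without affecting the guarantee.

\appendix
\section{Proofs of Lemmas~\ref{lem:svs} and~\ref{lem:det}}
\label{apdx}

\begin{proof}[Proof of Lemma~\ref{lem:svs}]
Both sides contain $\sigma(A,E)$, as $\Delta=0$ shows. For
$\lambda\notin\sigma(A,E)$ and $\|\Delta\|_2\le\eps$, the matrix $I-D\Delta$ is
invertible, and the identity $\det(I-XY)=\det(I-YX)$ gives
\[
  \det(\lambda E-M(\Delta))\det(I-D\Delta)
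  =\det(\lambda E-A)\det(I-G(\lambda)\Delta).
\]
Let $s:=\|G(\lambda)\|_2$. If $s<\gamma$, the last factor is nonzero for all
such $\Delta$. If $s\ge\gamma$, choose unit vectors with $G(\lambda)v=su$. Then
that factor vanishes for $\Delta=vu^*/s$, which has norm at most $\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
By continuity we may assume $\lambda\notin\sigma(A,E)$. For
$Y\in\C^{p\times m}$, let
$W(Y):=\left[\begin{smallmatrix}-\gamma I&Y\\Y^*&-\gamma I\end{smallmatrix}\right]$.
Then
\[
  \det W(Y)=(-\gamma)^{p-m}\det(\gamma^2I-Y^*Y),
  \qquad
  W(D)^{-1}=\begin{bmatrix}\gamma S^{-1}&DR^{-1}\\R^{-1}D^*&\gamma R^{-1}\end{bmatrix}.
\]
In the matrix
\[
  \left[\begin{array}{cc|cc}
    0&A-\lambda E&0&B\\
    (A-\lambda E)^*&0&C^*&0\\ \hline
    0&C&-\gamma I&D\\
    B^*&0&D^*&-\gamma I
  \end{array}\right],
\]
the Schur complement of the lower right block is $K(\lambda)$, and that of the
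upper left block is $W(G(\lambda))$. Computing the determinant both ways yields
\[
  \det W(D)\,\det K(\lambda)=(-1)^n|\det(\lambda E-A)|^2\det W(G(\lambda)),
\]
which is the claim with $c=(-1)^n/\det(\gamma^2I-D^*D)$.
\end{proof}

\end{document}
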